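# Jarzynski Reweighting and Backtracking for Training Energy-Based Models: One Sampler Competes with Every Local Transition Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Jarzynski reweighting gives unbiased access to an Energy-Based Model (EBM) during training, but its efficiency depends on a transition kernel whose best choice is unknown. We determine how much this choice can gain. We construct one sampler, which uses plain Gibbs updates and moves back and forth along the stored training trajectory. At polynomial cost, it recovers everything recovered by any Jarzynski scheme with local moves whose weights stay within a polynomial factor of the sampler's own estimates. The competing kernels may be learned or even uncomputable, and no mixing or structural assumption is made on the energies. In particular, whenever some layerwise kernel lets $N$ resampled walkers follow the training of a Restricted Boltzmann Machine, the sampler computes the normalization constant and the cross-entropy gradient in polynomial time, linear in $N$. The leading term of the cost is optimal up to logarithms. The stored trajectory is also necessary: a black-box algorithm that keeps only $S$ of the $K$ past models can need $\exp(\Omega(K/S))$ queries, even when a zero-variance kernel exists.

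## 1 Introduction

An EBM describes data by a density proportional to $e^{-U_\theta}$. Each step of cross-entropy training needs expectations under the current model, which are hard to obtain when the model is multimodal. Jarzynski reweighting [2, 3] lets a population of walkers follow the model as it changes, and corrects their lag by weights. Carbone [1] developed this construction for general transition kernels, including Langevin kernels with an added drift and Gibbs kernels for Restricted Boltzmann Machines (RBMs). He left open how the kernel should be selected.

We ask what the best kernel can achieve that cannot be achieved without knowing it. Two restrictions are needed, since an unrestricted kernel could simply draw from the final model. The moves must be local, for example a change of one layer of an RBM. The walkers that determine the answer must also have kept a non-negligible weight along the way, as they do under resampling. Under these restrictions, the best kernel gives only a polynomial advantage if past parameters are stored, and it can give an exponential advantage if they are discarded.

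**Main contributions.**

- **Comparison with every local kernel (Proposition 1).** On every protocol, one self-tuning sampler recovers the mass found by any local scheme that never falls far behind it. This includes protocols on which neither method comes near equilibrium.
- **Training (Proposition 2).** The existence of an efficient local kernel implies an efficient algorithm that does not use that kernel.
- **Optimality (Proposition 3).** The leading cost is $MK^2/(\omega\epsilon^2)$, up to logarithms. Here $K$ is the length of the protocol, $1/M$ the weight floor, $\omega$ the locality parameter and $\epsilon$ the accuracy.
- **Memory (Proposition 4).** Every black-box algorithm with such a polynomial guarantee must store $\Omega(K/\log K)$ past models. Hence no rule that selects or learns kernels from the current model alone can compete with the best kernel.

**Related works.** Reweighting with general kernels goes back to annealed importance sampling and sequential Monte Carlo [4, 5]. Escorting drifts were introduced in [6] and are now often learned [7, 8]. Whether driven simulations can outperform equilibrium ones was asked in [9].

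The closest guarantee is that of Guo, Tao and Chen [10]: if a perfect escort of bounded kinetic energy exists, then slow Langevin annealing is accurate. Discrete and weakened versions appear in [11]. These algorithms only move forward, so by Proposition 4 their guarantees cannot extend to the imperfect kernels treated here. Guarantees for tempering and for multimodal sequential Monte Carlo typically assume a decomposition into rapidly mixing modes [12–15].

Backtracking on trees is due to Sinclair and Jerrum [16], and Rohatgi et al. [17] analyzed it without global mixing. On a tree the backward kernel is unique, and forward particle methods are polynomial as well. The lower bound of [18] for myopic methods on trees is $\Omega(\log K/\log\log K)$ particles.

Our sampler combines known ingredients: regenerative simulated tempering [19], tempering along a training trajectory [20], and weight updates of Wang–Landau and self-healing type [21, 22]. The proof uses the path method [23] and a classical capacitary truncation [24]. The comparison is related in spirit to the bound on lifted Markov chains in [25], and our last construction to lower bounds for estimating the size of a tree [26].

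## 2 Energy-Based Models

**Setup, notations, and assumptions.** Let $\mathsf X$ be a finite set or a Polish space with a reference measure $dx$. A *protocol* is a sequence of real-valued energies $U_k=U_{\theta_k}$, $0\le k\le K$. We write

$$
\gamma_k(dx)=e^{-U_k(x)}dx,\qquad Z_k=\gamma_k(\mathsf X)<\infty,\qquad \rho_k=\gamma_k/Z_k .
$$

We identify measures with their densities, write $\mu(f)=\int f\,d\mu$, and denote minima by $\wedge$.

We assume that $Z_0$ is known and that $\rho_0$ can be sampled. For each $k\ge1$ we can simulate a *base kernel* $P_k$ that is reversible with respect to $\rho_k$. It may mix arbitrarily slowly. We are also given crude lower bounds $0<z_k^0\le Z_k$ and a number

$$
B\ge\max_{1\le k\le K}\log_2(1+Z_k/z_k^0).
$$

For example, if $\mathsf X$ is finite and $|U_k|\le b$, one can take $z_k^0=|\mathsf X|e^{-b}$ and $B=1+3b$. A *query* is one evaluation of an energy, one use of a base kernel, or one draw from $\rho_0$.

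**Cross-entropy minimization.** For a data distribution $\rho_*$, the cross-entropy at $\theta_K$ is $\log Z_K+\rho_*(U_K)$. Its gradient is $\rho_*(\partial_\theta U_K)-\rho_K(\partial_\theta U_K)$. Training therefore requires estimates of integrals $\gamma_K(f)$. Our statements hold conditionally on $\theta_0,\dots,\theta_K$, so these parameters may come from earlier runs of the same sampler.

## 3 Preliminaries: Jarzynski reweighting

We use only one property of Jarzynski weights.

**Definition 1.** A *scheme* consists of random finite populations of walkers $X_k^i$ with weights $W_k^i\ge0$, for $0\le k\le K$. Each walker of generation $k\ge1$ has a parent in generation $k-1$, and

$$
\mathbb E\sum_iW_k^if(X_k^i)\le\gamma_k(f)\qquad\text{for all }k\text{ and all }f\ge0.\tag{1}
$$

The standard example starts $N$ walkers from $\rho_0$ with weights $Z_0/N$. It moves them with any kernel $\pi_k^{\rm forw}$ and, for any second kernel $\pi_k^{\rm back}$, sets

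$$
W_k=W_{k-1}\,\frac{e^{-U_k(X_k)}\,\pi_k^{\rm back}(X_k,X_{k-1})}{e^{-U_{k-1}(X_{k-1})}\,\pi_k^{\rm forw}(X_{k-1},X_k)} .\tag{2}
$$

Property (1) follows by induction, because $\pi_k^{\rm back}$ integrates to one. Unbiased resampling preserves it. We place no computational restriction on a scheme.

**Definition 2.** Fix $\omega\in(0,1]$. We write $x\sim_ky$, and call the move from $x$ to $y$ *local*, if $P_k(x,\cdot)\wedge P_k(y,\cdot)$ has mass at least $\omega$.

Fix also $M\ge1$ and a *profile* of positive numbers $\bar Z_0,\dots,\bar Z_K$. A walker of generation $K$ with ancestral line $(X_k,W_k)_k$ is *admissible* if $W_0\ge\bar Z_0/M$ and, for $1\le k\le K$,

$$
X_{k-1}\sim_kX_k,\qquad \big(W_{k-1}e^{U_{k-1}(X_{k-1})-U_k(X_{k-1})}\big)\wedge W_k\ \ge\ \bar Z_k/M .
$$

Let $\Sigma$ be the total final weight of the admissible walkers. The measure *recovered* by the scheme is

$$
\sigma(f)=\mathbb E\Big[\frac{\bar Z_K}{\max(\Sigma,\bar Z_K)}\sum_{i\text{ admissible}}W_K^if(X_K^i)\Big].
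$$

The two quantities in the minimum are the weights under $U_k$ just before and just after the move. By (1), $\sigma\le\gamma_K$.

**Lemma 1.** There is a measure $Q$ of mass at most one, supported on paths $x_0\sim_1x_1\sim_2\cdots\sim_Kx_K$, whose marginals satisfy

$$
Q_K=\frac{\sigma}{\bar Z_K},\qquad Q_k\le\frac{M\gamma_k}{\bar Z_k}\ \ (k\ge0),\qquad Q_{k-1}\le\frac{M\gamma_k}{\bar Z_k}\ \ (k\ge1).
$$

*Proof.* Give the line of each admissible walker the mass $W_K^i/\max(\Sigma,\bar Z_K)$, and let $Q$ be the expectation of this random measure. The random measure has mass at most one. So $Q_k(A)$ is at most the probability that some walker of generation $k$ lies in $A$ and has weight at least $\bar Z_k/M$. By Markov's inequality and (1), this is at most $M\gamma_k(A)/\bar Z_k$. The last bound follows in the same way from (1) at generation $k-1$, with $f=e^{U_{k-1}-U_k}1_A$. ∎

## 4 Main results

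We first construct the sampler and compare it with all schemes. We then specialize to the two families of kernels considered in [1], and finally prove the two lower bounds.

### 4.1 Backtracking along the training protocol

**Definition 3 (Backtracking sampler).** Given positive numbers $z_1,\dots,z_K$, put $z_0=Z_0$, $w_k=\gamma_k/z_k$ and $w_{K+1}=0$. An *excursion* of maximal length $\ell$ is generated as follows.

1. Draw $x\sim\rho_0$. With probability $\frac13\big(1\wedge\frac{w_1(x)}{w_0(x)}\big)$, start at the state $(1,x)$. Otherwise the excursion is empty.
2. From $(k,x)$, with probability $1/3$ update $x$ by $P_k$. With probability $1/3$ each, propose $(k\pm1,x)$ and accept with probability $1\wedge\frac{w_{k\pm1}(x)}{w_k(x)}$.
3. Stop on reaching level $0$, or after $\ell$ visits to levels $k\ge1$. Repeated states count as separate visits.

The sampler starts from $z_k=z_k^0$ and $\hat\gamma=0$, and runs $n\ge\ell$ excursions. After an excursion with $O_k$ visits to level $k$, it first updates $\hat\gamma$ and then every $z_k$ with $k\ge1$:

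$$
\hat\gamma\leftarrow\hat\gamma+\frac{z_K}{n}\sum_{\text{visits }(K,x)}\delta_x,\qquad z_k\leftarrow z_k\Big(1+\frac{O_k}{n}\Big).\tag{3}
$$

For an accuracy $\epsilon\in(0,1/2)$ we set

$$
R=\frac{48KM}{\omega},\quad \Lambda=\Big\lceil2\log\frac{2K}\epsilon\Big\rceil,\quad \ell=\Big\lceil\frac{8R}{\Lambda\epsilon^2}+\frac{4RKB}{\epsilon}\log\frac4\epsilon\Big\rceil,\quad n=\Lambda\ell .\tag{4}
$$

We begin with one excursion, for fixed $z$.

**Lemma 2.** The expected number of visits to $\{k\}\times A$ is at most $\gamma_k(A)/z_k$.

Suppose moreover that $z_k\le\bar Z_k$ for all $k$. Let $\sigma=\phi\gamma_K$ be recovered by some scheme, and let $0\le f\le1$. If $\tau$ is the total number of visits and $Y=z_K\sum_{\text{visits }(K,x)}\phi(x)f(x)$, then

$$
\mathbb EY\ge\sigma(f)-\bar Z_K\Big(\frac\epsilon4+\frac{R\,\mathbb E\tau}{\ell}\log\frac4\epsilon\Big),\qquad \mathbb EY^2\le2R\bar Z_K^2 .\tag{5}
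$$

*Proof.* **Occupation.** Let $w$ be the finite measure on $\{1,\dots,K\}\times\mathsf X$ that equals $w_k$ on level $k$. Let $T$ be the kernel of step 2, killed on reaching level $0$. It is self-adjoint on $L^2(w)$.

Let $\kappa=1-T1$ be the killing probability. The measure $\kappa w$ equals $\frac13(w_0\wedge w_1)$ on level $1$ and vanishes elsewhere, so it is the law of the first visit. The visit made after $t$ moves therefore has law $(T^t\kappa)w$. Summing over $0\le t<\ell$, the expected occupation measure is

$$
(1-u)\,w,\qquad u=T^\ell1\in[0,1].\tag{6}
$$

This proves the first claim. Furthermore $(I-T)u=T^\ell\kappa\ge0$. The integral of this function is the probability that an untruncated excursion makes more than $\ell$ visits. Hence

$$
\int(I-T)u\,dw\le\mathbb P(\tau=\ell)\le\mathbb E\tau/\ell .\tag{7}
$$

**A Dirichlet form inequality.** For a bounded function $F=(F_1,\dots,F_K)$, put $F_0=0$ and $\Gamma_k(x)=\int(F_k(x)-F_k(y))^2P_k(x,dy)$. The form $\mathcal E(F,G)=\langle F,(I-T)G\rangle_w$ satisfies

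$$
\mathcal E(F,F)=\frac13\sum_{k=1}^K\Big[\int(F_k-F_{k-1})^2\,d(w_{k-1}\wedge w_k)+\frac12\int\Gamma_k\,dw_k\Big].\tag{8}
$$

If $x\sim_ky$, integrate the inequality $(F_k(x)-F_k(y))^2\le2(F_k(x)-F_k(x'))^2+2(F_k(y)-F_k(x'))^2$ in $x'$ against $P_k(x,\cdot)\wedge P_k(y,\cdot)$. This gives

$$
(F_k(x)-F_k(y))^2\le\frac2\omega\big(\Gamma_k(x)+\Gamma_k(y)\big).
$$

Take $Q$ from Lemma 1. Since $z\le\bar Z$, we have $Q_{k-1}\le M(w_{k-1}\wedge w_k)$ and $Q_k\le Mw_k$. Along a path,

$$
F_K(x_K)=\sum_{k=1}^K\Big[(F_k-F_{k-1})(x_{k-1})+\big(F_k(x_k)-F_k(x_{k-1})\big)\Big].
$$

Apply Cauchy–Schwarz to these $2K$ terms and integrate against $Q$:

$$
Q_K(F_K^2)\le2KM\sum_{k=1}^K\Big[\int(F_k-F_{k-1})^2\,d(w_{k-1}\wedge w_k)+\frac4\omega\int\Gamma_k\,dw_k\Big]\le R\,\mathcal E(F,F).\tag{9}
$$

**The mean.** For $a>0$, the map $t\mapsto t\wedge a$ is nondecreasing and $1$-Lipschitz, and it fixes $0$. The bilinear version of (8), together with (7), gives

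$$
\mathcal E(u\wedge a,u\wedge a)\le\mathcal E(u\wedge a,u)\le a\,\mathbb E\tau/\ell .
$$

By (9), it follows that $Q_K(u_K\ge a)\le R\,\mathbb E\tau/(\ell a)$. We integrate this bound over $a\in[\epsilon/4,1]$, and use the bound $1$ for smaller $a$:

$$
Q_K(u_K)\le\frac\epsilon4+\frac{R\,\mathbb E\tau}{\ell}\log\frac4\epsilon .
$$

By (6), $\mathbb EY=\sigma(f(1-u_K))\ge\sigma(f)-\bar Z_KQ_K(u_K)$. This is the first bound in (5).

**The second moment.** Let $\psi$ equal $\phi f$ on level $K$ and vanish elsewhere, and let $\Psi=\sum_{t<\ell}T^t\psi\ge0$. The Markov property and (6) give $\mathbb EY^2\le2z_K^2\langle\psi,\Psi\rangle_w$. Since $(I-T)\Psi\le\psi$, we have $\mathcal E(\Psi,\Psi)\le\langle\psi,\Psi\rangle_w$. By Cauchy–Schwarz and (9),

$$
z_K\langle\psi,\Psi\rangle_w\le\bar Z_KQ_K(\Psi_K)\le\bar Z_K\sqrt{R\,\langle\psi,\Psi\rangle_w}.
$$

Thus $z_K^2\langle\psi,\Psi\rangle_w\le R\bar Z_K^2$. ∎

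Call a profile $\bar Z$ an *envelope* if, with probability at least $1-\epsilon$, the sampler ends with $z_k\le\bar Z_k$ for all $0\le k\le K$. An envelope describes the mass that the sampler finds, which may be exponentially smaller than $Z_k$. We can now state the main result.

**Proposition 1.** For every protocol, the sampler with parameters (4) has the following properties.

**(a)** We have $\mathbb E\hat\gamma\le\gamma_K$, and the expected number of queries is

$$
O\Big(\frac{MK^2B}{\omega}\Big[\frac1{\epsilon^2}+\frac{KB}{\epsilon}\log^2\frac K\epsilon\Big]\Big).\tag{10}
$$

**(b)** For every envelope $\bar Z$, every measure $\sigma$ recovered by a scheme with this profile, and every $0\le f\le1$,

$$
\mathbb E\big(\sigma(f)-\hat\gamma(f)\big)_+\le2\epsilon\,\bar Z_K .\tag{11}
$$

**(c)** The profile $\bar Z_k=6Z_k$ is an envelope. More generally, let $C_0=\mathsf X$, and let $C_1,\dots,C_K$ be sets with $\gamma_k(C_k)\ge z_k^0$. If, with probability at least $1-\epsilon/2$, every visit $(k,x)$ has $x\in C_k$, then $\bar Z_k=6\gamma_k(C_k)$ is an envelope.

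*Proof.* Let $z^{(i)}$ be the values used in excursion $i$, and let $\mathbb E_i$ denote expectation given the earlier excursions.

(a) The first claim of Lemma 2 gives $\mathbb E\hat\gamma\le\gamma_K$ and $\mathbb E_i[z_k^{(i+1)}-z_k^{(i)}]\le Z_k/n$. Hence $\mathbb Ez_k^{(n+1)}\le z_k^0+Z_k$. Since $t\le\log_2(1+t)$ on $[0,1]$, the update (3) implies

$$
\sum_iO_k^{(i)}\le n\log_2\big(z_k^{(n+1)}/z_k^0\big).
$$

Summing over $k$ and applying Jensen's inequality gives

$$
\sum_{i=1}^n\mathbb E\tau_i\le nKB .\tag{12}
$$

Each visit and each start uses $O(1)$ queries, which proves (10).

(b) Let $Y_i$ be the variable of Lemma 2 in excursion $i$. Let $\chi_i$ indicate that $z^{(i)}_k\le\bar Z_k$ for all $k$; it is determined by the earlier excursions. Since $\phi\le1$, we have $\hat\gamma(f)\ge\frac1n\sum_iY_i$.

The $z_k$ never decrease, so all $\chi_i$ equal one on the event that defines the envelope. Off that event we use $\sigma(f)\le\bar Z_K$. The left side of (11) is therefore at most

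$$
\epsilon\bar Z_K+\mathbb E\Big|\frac1n\sum_i\chi_i(Y_i-\mathbb E_iY_i)\Big|+\frac1n\sum_i\mathbb E\Big[\chi_i\big(\sigma(f)-\mathbb E_iY_i\big)_+\Big].
$$

The second term involves a sum of martingale differences. By (5) it is at most $\bar Z_K\sqrt{2R/n}\le\epsilon\bar Z_K/2$. By (5) and (12), the third term is at most

$$
\bar Z_K\Big(\frac\epsilon4+\frac{RKB}{\ell}\log\frac4\epsilon\Big)\le\frac{\epsilon\bar Z_K}{2}.
$$

(c) Fix $k\ge1$, and put $a=\gamma_k(C_k)$ and $b=6a/\Lambda$. If $z_k^{(i)}\le6a$, let $D_i$ be $z_k^{(i)}/n$ times the number of visits of excursion $i$ to $\{k\}\times C_k$. Otherwise let $D_i=0$. Then $0\le D_i\le b$ and $\mathbb E_iD_i\le a/n$.

The inequality $e^t\le1+(e-1)t$ on $[0,1]$ gives $\mathbb E\exp(\sum_iD_i/b)\le\exp((e-1)a/b)$. Hence

$$
\mathbb P\Big(\sum_iD_i>5a\Big)\le e^{-(6-e)\Lambda/6}\le e^{-\Lambda/2}\le\frac\epsilon{2K}.
$$

If all visits to level $k$ lie in $C_k$ and $z_k$ ends above $6a$, then $\sum_iD_i>5a$. A union bound over $k$ finishes the proof. ∎

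By (11), a local kernel can find appreciable mass that the sampler misses only through walkers whose weights first fall a factor $M$ below the envelope.

Part (c) also shows that heavy but isolated spurious modes at intermediate times are harmless. Suppose the walk can leave the sets $C_k$ only by visiting sets $A_k$ with $n\sum_k\gamma_k(A_k)/z_k^0\le\epsilon/2$. Then Lemma 2 verifies the hypothesis of (c), and the mass outside $C_k$ enters only through the logarithm $B$.

### 4.2 Restricted Boltzmann Machines and Langevin kernels with drift

**Definition 4.** A protocol is *$(M,\delta)$-tractable* if, for the profile $\bar Z_k=6Z_k$, some scheme recovers a measure of mass at least $(1-\delta)Z_K$.

For example, let $|U_k-U_{k-1}|\le1$, and consider $N$ walkers that make local moves and are resampled at every step. Their weights all equal $\hat Z_k/N$, where $\hat Z_k$ is the running estimate of $Z_k$. Suppose that, with probability at least $1-\delta$, we have $\hat Z_k\ge Z_k/2$ for all $k$ and $\hat Z_K\ge(1-\delta)Z_K$. On this event, both weights in Definition 2 are at least $Z_k/(2e^2N)$. So the protocol is $(90N,2\delta)$-tractable.

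**Proposition 2.** On an $(M,\delta)$-tractable protocol, the sampler has cost (10) and satisfies, for every $0\le f\le1$,

$$
\mathbb E\big|\hat\gamma(f)-\gamma_K(f)\big|\le(2\delta+24\epsilon)Z_K,\qquad \mathbb E\Big|\frac{\hat\gamma(f)}{\hat\gamma(1)}-\rho_K(f)\Big|\le4\delta+48\epsilon,
$$

with the convention $0/0=0$.

*Proof.* Since $\sigma\le\gamma_K$, tractability gives $\gamma_K(f)-\sigma(f)\le\delta Z_K$. Parts (b) and (c) of Proposition 1 then give $\mathbb E(\gamma_K(f)-\hat\gamma(f))_+\le(\delta+12\epsilon)Z_K$. By part (a), the expectation of the negative part is no larger. This proves the first bound. The error of the ratio is at most $\big(|\hat\gamma(f)-\gamma_K(f)|+|\hat\gamma(1)-Z_K|\big)/Z_K$, which proves the second. ∎

In particular, a draw from $\hat\gamma/\hat\gamma(1)$ is within $O(\delta+\epsilon)$ of $\rho_K$ in total variation. It remains to identify the local moves.

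**RBMs.** Let $x=(v,h)$, and let $P_k$ resample a uniformly chosen layer from its conditional law. Two states that share a layer are neighbors with $\omega=1/2$. So the comparison covers *every* kernel that changes one layer at a time, for Bernoulli and Gaussian–Bernoulli machines alike. Several moves per training step are covered by repeating energies. For a Bernoulli RBM each entry of $-\partial_\theta U$ lies in $[0,1]$, so Proposition 2 bounds the error of the gradient directly.

**Langevin kernels with drift.** Let $\mathsf X=\mathbb R^d$ and $\|\nabla^2U_k\|\le L$. Let $P_k$ be the proximal Gibbs kernel [27]. It draws $y\sim N(x,I/(2L))$ and then samples from the density proportional to $e^{-U_k(x')-L|x'-y|^2}$, which is strongly log-concave with condition number at most $3$.

If two starting points are within distance $L^{-1/2}$, the two Gaussians have overlap greater than $2/5$, and the second stage cannot reduce the overlap. So every move of length at most $L^{-1/2}$ is local with $\omega=2/5$. This covers short Euler–Maruyama steps with an arbitrary escorting drift.

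On a finite space, tractability can be expressed without reference to kernels. A *wall* is a family of sets $A_0,\dots,A_K$, and its mass is $\sum_k\rho_k(A_k)$. It *cuts off* a state $x$ if every path $x_0\sim_1\cdots\sim_Kx_K=x$ has $x_k\in A_k$ for some $k$.

**Lemma 3.** Let $\mathsf X$ be finite, $|U_k-U_{k-1}|\le1$ and $0<\eta\le1$. If every wall of mass at most $\eta$ cuts off a set of $\rho_K$-probability at most $\delta$, then the protocol is $(45/\eta,\delta)$-tractable. Conversely, on an $(M,\delta)$-tractable protocol, a wall of mass $\eta$ cuts off probability at most $\delta+M\eta$.

*Proof.* Consider the directed graph of local paths. Give $(k,x)$ the capacity $\rho_k(x)/\eta$, and give the exit from $(K,x)$ the capacity $\rho_K(x)$. By hypothesis every cut has capacity at least $1-\delta$. The max-flow min-cut theorem gives a measure on paths that respects the capacities and has mass in $[1-\delta,1]$.

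Let one walker follow a path drawn from this measure, with weights $\eta Z_k$ for $k<K$ and final weight $Z_K$. With the remaining probability, give it weight zero throughout. The capacities imply (1). The walker is admissible whenever its weight is positive, because $6e^2<45$.

Conversely, by Lemma 1 the paths that meet the wall contribute at most $M\eta Z_K$ to $\sigma$. The other paths end at states that are not cut off, and $\sigma\le\gamma_K$. ∎

### 4.3 Optimality of the cost

The first term of (10) cannot be improved beyond logarithms, even when the $Z_k$ are known within a constant factor.

**Proposition 3.** Let $M\ge72$, $\omega\le1/3$ and $0<\delta\le\epsilon\le1/20$. Let $K\ge H:=\lceil\log(M/(18\omega\delta))\rceil$. Suppose that an algorithm estimates $Z_K$ within relative error $\epsilon$, with probability at least $2/3$, on every $(M,\delta)$-tractable protocol with $B=4$. Then its worst-case number of queries is

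$$
\Omega\Big(\frac{MK^2}{\omega\,\epsilon^2H^2}\Big).
$$

*Proof.* **Construction.** Put $p=72\omega/M\le\omega$ and $m=\lfloor K/H\rfloor$, so that $e^{-H}\le p\delta/4$. By repeating the last energy, we may assume $K=mH$.

Let $\mathsf X=\mathsf A^m$ with the uniform probability, where $\mathsf A$ is a large finite set. Form subsets $G_1,\dots,G_m$ of $\mathsf A$ by including each element independently. The inclusion probability is $p$ in case 0 and $p'=p(1+10\epsilon/m)$ in case 1. Let $D(x)$ be the largest $j$ such that $x_1\in G_1,\dots,x_j\in G_j$, and set

$$
U_k(x)=(k-HD(x))_+ .
$$

In *stage* $j$ we write $k=H(j-1)+\lambda$ with $1\le\lambda\le H$. There $P_k$ is the Metropolis kernel that proposes a uniform value for $x_j$.

Let $V_j$ be the volume of $\{D\ge j\}$. As $|\mathsf A|\to\infty$, the ratios $V_j/V_{j-1}$ converge in probability to $p$ or $p'$. We discard an event of vanishing probability, and may assume in particular that they lie in $[p/2,2p]$. Summing over the values of $D$ gives, in stage $j$,

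$$
\max(V_j,V_{j-1}e^{-\lambda})\le Z_k\le V_j+2V_{j-1}e^{-\lambda},\qquad V_m\le Z_K\le(1+\delta)V_m .\tag{13}
$$

Thus $z_k^0=\frac12\max(p^j,p^{j-1}e^{-\lambda})$ and $B=4$ are valid in both cases.

**Tractability.** One walker enters stage $j$ uniformly distributed on $\{D\ge j-1\}$. It rests, with weight $V_{j-1}e^{-U_k}$, until $\lambda=\lambda_*:=\lfloor\log(1/\omega)\rfloor$. It then redraws $x_j$ uniformly in $G_j$ and keeps the weight $V_j$ for the rest of the stage. These weights satisfy (1).

The move is local, since at that time every Metropolis proposal is accepted with probability at least $e^{-\lambda_*}\ge\omega$. By (13), the ratio of $Z_k$ to the weight is at most $4$ before the move, and at most $1+4e\omega/p$ after it. Both numbers are at most $M/6$. The final weight is $V_m\ge(1-\delta)Z_K$.

**Information.** By (13) and $(p'/p)^m\ge1+10\epsilon$, an accurate estimate distinguishes the two cases. A kernel query can be simulated by two energy queries. An energy query can be answered by revealing whether $x_1\in G_1$, $x_2\in G_2$, and so on, up to the first failure. This reveals at most two new membership bits on average.

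Each new bit contributes at most $(p'-p)^2/(p'(1-p'))\le200p\epsilon^2/m^2$ to the Kullback–Leibler divergence between the two transcripts. The chain rule and Pinsker's inequality therefore force $\Omega(m^2/(p\epsilon^2))$ queries. ∎

### 4.4 The need to store past parameters

A reweighting step (2) uses two consecutive energies, whereas the backtracking sampler uses all of them. We show that this difference is unavoidable.

**Definition 5.** An *algorithm with $S$ checkpoints* passes through the times $k=0,\dots,K$ in order. At time $k$ it chooses a set $\mathcal M_k\subset\mathcal M_{k-1}\cup\{k\}$ of size at most $S$, with $\mathcal M_{-1}=\emptyset$. It may then query $U_j$ and $P_j$ for $j\in\mathcal M_k$. It may draw from $\rho_0$ at any time. Its computation, and its memory for states and past answers, are unlimited.

**Proposition 4.** Let $S\ge1$, $s\ge2$ and $c\ge g\ge2$ be integers. There is a family of protocols on $\{0,1\}^d\times\{0,1\}^d$, with the layerwise Gibbs base kernel and

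$$
d=O(s+c\log g+\log S),\quad K=O(cSd),\quad 0\le U_k\le2d,\quad |U_k-U_{k-1}|\le1,
$$

that has the following properties.

**(a)** Each protocol has a one-walker scheme that changes one layer per step and has *deterministic* weights with

$$
W_k\ge(1-1/g-2^{-s})Z_k\ \text{ for all }k,\qquad W_K\ge(1-2^{-s})Z_K .
$$

In particular, each protocol is $(180,2^{-s})$-tractable with $\omega=1/2$.

**(b)** An algorithm with $S$ checkpoints that estimates $\log Z_K$ within $c/(3g)$, with probability at least $2/3$ on each protocol, makes at least $2^{s/2}/3$ queries in the worst case.

*Proof.* **Construction.** Put $m=2S+4$ and $J=cm$. We use forests whose roots have height $J+1$. Vertices at heights $m,2m,\dots,cm$ are *hubs* and have $g$ children. All other vertices of positive height have one child, except as described next.

- In case 0, there are $2^s(g-1)^c$ complete trees of this form.
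- In case 1, there are $2^sg^c$ trees. At each hub of height $im$, one of the $g$ descending chains stops at height $(i-1)m+1$. The edges of these chains are *dead*.

All other edges are *live*. Let $E_j$ be the set of edges between heights $j$ and $j+1$. In both cases $|E_0|=2^sg^c(g-1)^c$. At most a fraction $1/g$ of each $E_j$ is dead, and $E_0$ and $E_J$ have no dead edges.

The forest has at most $V=2(J+2)|E_0|$ vertices. Take $d=\lceil\log_2(2^{s+1}V)\rceil$, and label the vertices by a uniformly random injection into $\{0,1\}^d$. Identify an edge with the state $(v,h)$ formed by the labels of its endpoints of even and odd height. With $H=2d$ and $K=2HJ$, set

$$
U_k(x)=H\wedge\big(|k-2Hj|-H\big)_+\ \text{ for }x\in E_j,\qquad U_k(x)=H\ \text{ for all other }x .
$$

We say that $U_k$ *exposes* $E_j$ if $|k-2Hj|<2H$. Each energy exposes at most two sets.

The states of energy $H$ have total mass at most $4^de^{-2d}\le1$. At every time some $E_j$ has energy zero, so $Z_k\ge2^s$. Also, $Z_K$ exceeds the number of trees by at most one. Hence the two values of $\log Z_K$ differ by at least

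$$
c\log\frac g{g-1}-2^{-s}>\frac{2c}{3g}.\tag{14}
$$

(a) Let $C_k$ be the set of live edges exposed by $U_k$. For $2Hj\le k\le2H(j+1)$, every edge of $C_k$ has exactly one endpoint at height $j+1$. By symmetry, under $\rho_k(\cdot\mid C_k)$ this endpoint is uniform on a set that does not depend on $k$ in this range.

Start the walker from $\rho_0(\cdot\mid C_0)$. At each step $2Hj<k\le2H(j+1)$, keep the endpoint at height $j+1$ and redraw the other from its conditional law under $\rho_k(\cdot\mid C_k)$. Then $X_k\sim\rho_k(\cdot\mid C_k)$ for all $k$, so the weight $W_k=\gamma_k(C_k)$ satisfies (1). It is the Jarzynski weight (2) when the backward kernel is the same update under $\rho_{k-1}(\cdot\mid C_{k-1})$.

We have $W_k\ge(1-1/g)(Z_k-1)$ and $W_K\ge Z_K-1$, which give the stated bounds. Both weights in Definition 2 are at least $Z_k/(4e^2)\ge6Z_k/180$.

(b) Each query can be simulated, with auxiliary randomness that is the same in both cases, by one of two operations:

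- draw a uniform edge of $E_0$;
- given a label, list the edges that contain it in the sets exposed by one available energy.

Suppose that the algorithm makes $q<2^{s/2}/3$ queries. Reveal the labelling only as edges are returned. Call it an *accident* if two draws land in the same tree, or if a submitted label that was never returned in an edge belongs to the forest.

There are at least $2^s$ trees. A new label belongs to the forest with conditional probability at most $V/(2^d-q)\le2^{-s}$. So, in either case, an accident has probability at most $(q^2/2+q)2^{-s}$.

Until an accident occurs, each discovered vertex lies on the ascending line of a drawn edge, or is reached by descending from a hub on such a line. Along these lines the degrees are the same in both cases.

Consider a side chain descending from a hub of height $im$. It can be entered only through $E_{im-1}$, and hence not before time $t_i=2H(im-2)+1$. The checkpoints held at time $t_i-1$ expose at most $2S$ sets. So among the $2S+1$ indices

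$$
(i-1)m+1\le j\le im-3
$$

there is one, $j_i$, such that $E_{j_i}$ is exposed by none of them. No energy $U_k$ with $k\ge t_i$ exposes $E_{j_i}$ either. The side chain can therefore never be followed below height $j_i+1$, and down to that height a dead chain and a live chain are identical.

We can thus couple the two cases, using the same labels for corresponding new vertices, so that all answers agree until an accident occurs. The laws of the outputs differ in total variation by at most $3q^22^{-s}<1/3$. By (14), the algorithm cannot succeed with probability $2/3$ in both cases. ∎

Take $g=c=2$, and let $S$ be at most a small constant times $K/\log K$. We may then choose $s=\Omega(K/S)$, repeating the last energy if necessary. Estimating $\log Z_K$ within $1/3$ requires $\exp(\Omega(K/S))$ queries, whereas Proposition 2 solves the same instances with polynomially many.

Taking $c\gg g\gg1$ gives a different conclusion. The best kernel is then nearly exact at every time, while the error of every efficient algorithm with $S$ checkpoints is arbitrarily large.

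## 5 Discussion and Future Perspectives

These results answer the kernel selection question of [1] for local kernels, up to polynomial factors. If the training trajectory is stored, plain Gibbs updates with backtracking match any kernel whose walkers keep polynomial weight, and no kernel needs to be learned. If the trajectory is discarded, the best kernel can be exponentially better than every black-box algorithm. In Proposition 4 this advantage comes from the *backward* kernel, which knows where the mass came from.

The comparison does not cover nonlocal jumps such as those of [28], or walkers whose weights become exponentially small and later recover. The linear dependence on $M$ in Proposition 3 shows that the second restriction cannot be removed. Both lower bounds concern general energies accessed by queries, rather than RBMs with explicit parameters.

Two quantitative questions remain. The second term of (10) dominates at low accuracy, and we do not know whether it is necessary. We also rerun the sampler at each training step, so reusing excursions across steps might lower the total cost of training.
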